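# Fast Generalization to Unobserved Features and Instances with Extra Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a learner with one extra cluster catches up with the best $k$-clustering at a rate inversely proportional to the sample size, rather than to its square root, up to logarithmic factors. No separation, margin or model assumption is needed. We also determine how the rate depends on the learner's number of clusters $K$.

For generalization from $n$ randomly selected features to unobserved ones, the minimax excess for $k<K\le k^2$ is $\min\{n^{-1/2},\,k^2/((K-k)n)\}$, up to logarithmic factors. This holds for mutual information over a fixed alphabet and for the variance of bounded features, whatever the number of instances. The same rate is achievable as average regret on an arbitrary sequence of features.

For generalization from $N$ instances to unobserved ones, under the $k$-means distortion in the unit ball of any dimension, the minimax excess for $2\le k<K\le 2k$ and $N\ge k$ is $\min\{\sqrt{k/N},\,k^2/((K-k)N)\}$, again up to logarithmic factors. With two extra clusters, $k$-means has fast rates in both directions at once. The results are statistical: the algorithms use exact optimization.

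**Keywords:** clustering, unobserved features, fast rates, $k$-means, minimax bounds, online learning

## 1. Introduction

A clustering is useful when it tells us something about data that were not used to build it. In the classical theory these data are new instances. Krupka and Tishby (2008) proposed a second kind of generalization: the instances are fixed, a random sample of their features is observed, and the clusters should be informative about the other features. They proved that the best $k$-clustering of the observed features is nearly the best for the unobserved ones. Their bounds that do not depend on the number of instances decay like $n^{-1/3}$ for mutual information and like $n^{-1/2}$ for intra-cluster variance.

In both kinds of generalization, near ties make the square-root rate unavoidable. Suppose that a box of buttons can be sorted by color or by shape, and that one choice is better by $\varepsilon$. Finding out which one takes about $1/\varepsilon^2$ observations. Known fast rates for clustering therefore assume that such ties are absent, and these assumptions are hard to check.

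Our starting point is that a learner with spare clusters does not have to break the tie. If two clusterings are equally good and make different predictions, then splitting one along the other improves on both. If they make similar predictions, little is lost by confusing them. We prove that the gain from splitting pays for the estimation error, up to a remainder of order $1/n$ times logarithmic factors, for every distribution. The difficulty is to do this without a bound on the number of instances or on the dimension.

There are three main results. In each, the learner may use $K$ clusters and is compared with the best clustering into $k$ clusters.

The first concerns unobserved features. The algorithm of Krupka and Tishby, run with $k+1$ clusters, has excess about $k^2/n$ (Theorem 5). A two-stage algorithm lowers this to $k^2/((K-k)n)$ for every $K\le k^2$ (Theorem 7). For a fixed alphabet, no algorithm does better by more than logarithmic factors (Theorem 8). In particular, the common refinement of two $k$-clusterings reaches excess $\varepsilon$ from about $(\log k)/\varepsilon$ features.

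The second removes the assumption that features are selected randomly and independently. For every sequence of features, a learner that revises its clustering after each feature has average regret of the same order (Theorem 10).

The third concerns unobserved instances. For every distribution on the unit ball, in any dimension, $k$-means with $k+1$ centers has excess distortion about $k^2/N$, and with $2k$ centers about $k/N$ (Theorem 11). These rates are also optimal up to logarithmic factors (Theorem 12). Combining the two directions gives a fast rate for simultaneous generalization to new features and new instances (Theorem 13), a setting that Krupka and Tishby left for future work.

| Learner's clusters | Unobserved features ($n$ observed) | Unobserved instances ($N$ observed) |
|---|---|---|
| $k$ | $1/\sqrt n$ | $\sqrt{k/N}$ (known) |
| $k+1$ | $k^2/n$ | $k^2/N$ |
| $2k$ | $k/n$ | $k/N$ |
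| $k^2$ | $1/n$ | $k/N$ |

*Table 1: Minimax excess over the best $k$-clustering, up to logarithmic factors and for a fixed alphabet. Each entry is capped by the one in the first row. Our lower bound for features in the first row assumes that $k$ is even.*

Section 2 treats features and Section 3 treats instances. Related work is discussed in Section 4 and open questions in Section 5. The longer proofs are in Appendix A, and Appendix B lists the notation.

## 2. Feature Generalization with Extra Clusters

There are $m$ fixed instances, and $Z$ is uniform on $[m]$. We identify a feature with its column of values, a function $x$ on $[m]$. Different features may have identical columns. A clustering $\mathbf t$ is a partition of $[m]$, and $\mathcal T_k$ is the set of clusterings with at most $k$ clusters. The common refinement of $\mathbf t$ and $\mathbf u$ is $\mathbf t\vee\mathbf u$.

Logarithms are natural. The symbols $C$ and $c_0$ denote positive absolute constants that may change between formulas. In this section $n,k\ge2$, and throughout $0<\eta<1$.

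**Definition 1** *The **score** $g(\mathbf t,x)$ is one of the following.*

- ***Information:*** *$x$ takes values in an alphabet of size $s$, and $g(\mathbf t,x)=I(\mathbf t(Z);x(Z))$.*
- ***Variance:*** *$x$ takes values in $[0,1]$, and $g(\mathbf t,x)=\operatorname{Var}\big(\mathbf E[x(Z)\mid \mathbf t(Z)]\big)$. In this case we put $s=1$.*

Maximizing the second score is the same as minimizing the intra-cluster variance. Both scores lie in $[0,\log 2s]$. All results of this section hold for both, with

$$\Lambda=1+\log n,\qquad \Gamma=\begin{cases}s\Lambda^4&\text{for information,}\\ \Lambda^2&\text{for variance.}\end{cases}$$

**Definition 2** *Let $x_1,\dots,x_n$ be drawn independently from a distribution $\mathcal D$. The **observed** and **unobserved scores** are*

$$G_{ob}(\mathbf t)=\frac1n\sum_{i=1}^n g(\mathbf t,x_i),\qquad G_{un}(\mathbf t)=\mathbf E_{x\sim\mathcal D}\,g(\mathbf t,x).$$

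*Let $\mathbf t^*$ maximize $G_{un}$ over $\mathcal T_k$. The **excess** of $\mathbf t$ is $\mathcal E(\mathbf t)=G_{un}(\mathbf t^*)-G_{un}(\mathbf t)$. The **disagreement** of two clusterings is*

$$\Delta(\mathbf t,\mathbf u)=2G_{un}(\mathbf t\vee\mathbf u)-G_{un}(\mathbf t)-G_{un}(\mathbf u).$$

For information, $G_{ob}$ and $G_{un}$ are the quantities $I_{ob}$ and $I_{un}$ of Krupka and Tishby. The disagreement is then the sum of the information that each clustering adds to the other.

The two scores have a common form. For information, the *components* of $x$ are the $s$ indicators $y=\mathbf 1\{x=a\}$, and $\varphi(p)=p\log p$. For variance, the only component is $y=x$, and $\varphi(p)=p^2$. Let $p_{\mathbf t}(z)$ be the mean of $y$ over the cluster of $z$. Then

$$g(\mathbf t,x)=\sum_y\big[\mathbf E\,\varphi(p_{\mathbf t}(Z))-\varphi(\mathbf E\,y(Z))\big].\tag{1}$$

Let $B(p,v)=\varphi(p)-\varphi(v)-\varphi'(v)(p-v)\ge0$, with $B(0,0)=0$. If $\mathbf u$ refines $\mathbf t$, then

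$$g(\mathbf u,x)-g(\mathbf t,x)=\sum_y\mathbf E\,B\big(p_{\mathbf u}(Z),p_{\mathbf t}(Z)\big).\tag{2}$$

The next lemma says that a few splits recover a proportional share of this gain.

**Lemma 3** *Let $G$ be the average of the score under any distribution on features. Let $\mathbf u\in\mathcal T_M$ refine $\mathbf t\in\mathcal T_k$, and let $j\le M$. Some refinement $\mathbf t'\in\mathcal T_{k+j}$ of $\mathbf t$ satisfies*

$$G(\mathbf t')-G(\mathbf t)\ge\frac jM\big(G(\mathbf u)-G(\mathbf t)\big).$$

**Proof** By (2), $G(\mathbf u)-G(\mathbf t)$ is a sum of nonnegative terms, one for each cluster of $\mathbf u$. Split off the $j$ clusters with the largest terms, or all of them if there are fewer. The same terms appear in (2) for $\mathbf t'$, and the remaining terms there are nonnegative. ■

Our generalization theorem bounds the error in *comparing* a clustering with a fixed reference. The error is small when they disagree little, either directly or through an intermediate clustering.

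**Theorem 4 (Relative Generalization)** *Fix a clustering $\mathbf t_0$, an integer $K\ge2$ and $0<\delta\le1$. With probability at least $1-\eta$, for all $\mathbf t\in\mathcal T_K$ and all clusterings $\mathbf u$,*

$$\big|(G_{ob}-G_{un})(\mathbf t)-(G_{ob}-G_{un})(\mathbf t_0)\big|\le\delta\big(\Delta(\mathbf t,\mathbf u)+\Delta(\mathbf u,\mathbf t_0)\big)+\frac{C\,\Gamma\log(K/\eta)}{\delta n}.$$

This is a special case of Theorem 9, which is proved in Appendix A.1. Unless we say otherwise, we apply it with $\mathbf t_0=\mathbf t^*$ and $\mathbf u=\mathbf t$.

Krupka and Tishby call the maximization of the observed information *IobMax*. We use the name for both scores.

**Theorem 5 (Achievability by IobMax)** *Let $j\ge1$ and $K\ge k+j$. With probability at least $1-\eta$, every $\mathbf t\in\mathcal T_K$ satisfies*

$$\mathcal E(\mathbf t)\le2\Big(\max_{\mathcal T_{k+j}}G_{ob}-G_{ob}(\mathbf t)\Big)_++\frac{C\,kK\,\Gamma\log(K/\eta)}{jn}.$$

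*In particular, IobMax with $k+1$ clusters has excess at most $Ck^2\Gamma\log(k/\eta)/n$.*

**Proof** Let $\mathbf t^+$ maximize $G_{un}$ among the refinements of $\mathbf t^*$ in $\mathcal T_{k+j}$, and put

$$\gamma=G_{un}(\mathbf t^+)-G_{un}(\mathbf t^*)=\Delta(\mathbf t^+,\mathbf t^*).$$

We may assume that $\mathcal E(\mathbf t)>0$. The clustering $\mathbf t\vee\mathbf t^*$ has at most $kK$ clusters, so Lemma 3 gives

$$\Delta(\mathbf t,\mathbf t^*)=2\big(G_{un}(\mathbf t\vee\mathbf t^*)-G_{un}(\mathbf t^*)\big)+\mathcal E(\mathbf t)\le\frac{2kK}{j}\gamma+\mathcal E(\mathbf t).$$

Apply Theorem 4 to $\mathbf t$ and $\mathbf t^+$ with $\delta=j/(3kK)\le1/2$. We obtain

$$\mathcal E(\mathbf t)+\gamma=G_{un}(\mathbf t^+)-G_{un}(\mathbf t)\le G_{ob}(\mathbf t^+)-G_{ob}(\mathbf t)+\delta\,\mathcal E(\mathbf t)+\gamma+\frac{C\,\Gamma\log(K/\eta)}{\delta n}.$$

The unknown gain $\gamma$ cancels, and the claim follows. ■

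The factor $kK/j$ never falls below $k$. To remove it, we spend the clusters in two stages.

**Definition 6** *The **two-stage algorithm** first selects $\mathbf t_1$ maximizing $G_{ob}$ over $\mathcal T_k$. It then outputs $\hat{\mathbf t}$ maximizing $G_{ob}$ among the refinements of $\mathbf t_1$ in $\mathcal T_K$. We write*

$$\theta=(K-k)/k^2,$$

*with the convention $1/0=\infty$.*

**Theorem 7 (Achievability in Two Stages)** *Let $k\le K\le k^2$. With probability at least $1-\eta$,*

$$\mathcal E(\hat{\mathbf t})\le C\min\left\{\sqrt{\frac{\Gamma\log(2s)\log(k/\eta)}{n}},\ \frac{\Gamma\log(k/\eta)}{\theta n}\right\}.$$

**Proof** Both terms are deterministic, so it suffices to prove each separately.

For the first, $\mathcal E(\hat{\mathbf t})\le\mathcal E(\mathbf t_1)$ and $G_{ob}(\mathbf t_1)\ge G_{ob}(\mathbf t^*)$. Apply Theorem 4 to $\mathbf t_1$, use $\Delta\le2\log2s$, and optimize $\delta$. If the optimal $\delta$ exceeds one, the bound is trivial.

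For the second, put

$$S=\Delta(\hat{\mathbf t},\mathbf t_1)+\Delta(\mathbf t_1,\mathbf t^*)=G_{un}(\hat{\mathbf t})-2G_{un}(\mathbf t_1)+2G_{un}(\mathbf t_1\vee\mathbf t^*)-G_{un}(\mathbf t^*).$$

Let $\hat S$ be the same expression with $G_{ob}$. Note that $\Delta(\mathbf t_1\vee\mathbf t^*,\mathbf t^*)\le\Delta(\mathbf t_1,\mathbf t^*)\le S$.

Apply Theorem 4 on $\mathcal T_{k^2}$ to $\mathbf t_1$, to $\mathbf t_1\vee\mathbf t^*$, and to $\hat{\mathbf t}$ with $\mathbf u=\mathbf t_1$. Each of the three deviations is at most $e=\delta S+C\Gamma\log(k/\eta)/(\delta n)$. Hence $S\le\hat S+5e$, and for $\delta\le1/10$,

$$e\le2\delta\hat S+\frac{C\,\Gamma\log(k/\eta)}{\delta n}.\tag{3}$$

Now consider the nonnegative quantities

$$a=G_{ob}(\hat{\mathbf t})-G_{ob}(\mathbf t_1),\quad b=G_{ob}(\mathbf t_1\vee\mathbf t^*)-G_{ob}(\mathbf t_1),\quad c=G_{ob}(\mathbf t_1)-G_{ob}(\mathbf t^*).$$

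Lemma 3 gives $a\ge\theta b$, so $\hat S=a+2b+c\le3(a+c)/\theta$. Also $\mathcal E(\hat{\mathbf t})\le e-(a+c)$. Taking $\delta=\theta/10$ in (3) completes the proof. ■

When $K=k^2$, the proof also covers the output $\mathbf t_1\vee\mathbf t_2$, where $\mathbf t_2\in\mathcal T_k$ maximizes $G_{ob}(\mathbf t_1\vee\mathbf t_2)$, since then $a\ge b$. Thus it suffices to cluster twice, asking the second clustering to add as much as possible to the first.

### 2.1 Toy Examples and a Matching Lower Bound

Two examples show that the trade-off in Theorem 7 is the right one. Both use features with values in $\{0,1\}$. Put $\xi=2x-1$, and let $\kappa=\log2$ for information and $\kappa=1/4$ for variance. Given $\mathbf t$, let $Z'$ be uniform on the cluster of $Z$.

The *residual* of $x$ is its conditional entropy given $\mathbf t(Z)$, or its intra-cluster variance, respectively. It satisfies

$$\text{residual}\ \ge\ \kappa\big(1-\mathbf E\,\xi(Z)\xi(Z')\big).\tag{4}$$

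For variance this is an equality. For information, a sign with mean $u$ has entropy $\log2-\sum_{i\ge1}u^{2i}/(2i(2i-1))$, which is at least $(1-u^2)\log2$. If $x$ is balanced, its score is $\kappa$ minus the residual.

**Example 1 (Color and shape)** Let $k$ be even, and let the instances be the pairs $(a,b)\in[k]^2$. A color feature is a uniformly random balanced function of $a$. A shape feature is such a function of $b$. Let $\kappa\alpha(\mathbf t)$ and $\kappa\beta(\mathbf t)$ be the average scores on the two types, so that $\alpha,\beta\in[0,1]$. Sorting by color gives $\alpha=1$, and sorting by shape gives $\beta=1$.

Write $Z=(a,b)$ and $Z'=(a',b')$. The signs of two distinct colors have correlation $-1/(k-1)$. Hence (4) gives $\alpha\le(k\Pr\{a=a'\}-1)/(k-1)$, and similarly for $\beta$. Distinct instances share at most one coordinate, and $\Pr\{Z=Z'\}\le K/k^2$ for $\mathbf t\in\mathcal T_K$. Therefore

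$$\alpha(\mathbf t)+\beta(\mathbf t)\le1+\vartheta,\qquad\vartheta=\frac{K-k}{k(k-1)}.\tag{5}$$

The two sortings are very different, yet each extra cluster gains only about $1/k^2$.

**Example 2 (Rare features)** Take $m=2K$ and $b=\lfloor\log_2k\rfloor$. Choose $b$ independent uniform binary features and give each probability $1/(2\max\{n,b\})$. The rest of the mass goes to a constant feature. Some clustering in $\mathcal T_k$ has zero residual on all of them.

Each rare feature is never observed with probability at least $1/2$. In that case it is independent of the learner's output in $\mathcal T_K$, and by (4) its expected residual is at least $\kappa(1-K/m)=\kappa/2$. The expected excess is therefore at least $\kappa b/(8\max\{n,b\})$.

**Theorem 8 (Lower Bound)** *Let $K\ge k$, with $k$ even if $K=k$. For every algorithm with output $\hat{\mathbf t}\in\mathcal T_K$, possibly randomized, there are an $m$ and a distribution on binary features such that*

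$$\mathbf E\,\mathcal E(\hat{\mathbf t})\ge c_0\max\left\{\min\Big\{\frac1{\sqrt n},\frac1{\theta n}\Big\},\ \min\Big\{1,\frac{\log k}{n}\Big\}\right\}.$$

**Proof** Example 2 gives the second term. For the first, suppose that $k$ is even and $\vartheta\le1/8$. In Example 1, draw a color feature with probability $w(1+\sigma\gamma)/2$, a shape feature with probability $w(1-\sigma\gamma)/2$, and a constant feature otherwise. Here $\sigma$ is an unknown uniform sign, and

$$\gamma=\max\{4\vartheta,(6n)^{-1/2}\}\le\tfrac12,\qquad w=\frac1{6n\gamma^2}\le1.\tag{6}$$

The two laws of the sample have relative entropy at most $nw\gamma\log\frac{1+\gamma}{1-\gamma}\le3nw\gamma^2=1/2$. By Pinsker's inequality their total variation distance is at most $1/2$, so $\mathbf E[\sigma(\alpha-\beta)(\hat{\mathbf t})]\le1/2$.

The better sorting has score at least $\kappa w(1+\gamma)/2$. The learner has score $\kappa w(\alpha+\beta+\sigma\gamma(\alpha-\beta))/2$. By (5), the expected excess is at least

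$$\frac{\kappa w}2\Big(\frac\gamma2-\vartheta\Big)\ge\frac{\kappa}{48n\gamma}\ge c_0\min\Big\{\frac1{\sqrt n},\frac1{\vartheta n}\Big\}.\tag{7}$$

For even $k$ we have $\vartheta\le2\theta$. For odd $k$ and $K>k$, use the grid of side $k-1$, for which $\vartheta\le9\theta$. Finally, if $\vartheta>1/8$ then $\theta>1/72$, and Example 2 suffices. ■

### 2.2 Features That Are Not Selected at Random

Theorem 4 does not need independence. Let $x_1,\dots,x_n$ have any joint law, and let $\mathbf E_i$ denote expectation given $x_1,\dots,x_{i-1}$. For each clustering $\mathbf t$ put $g_i(\mathbf t)=g(\mathbf t,x_i)$ and $\bar g_i(\mathbf t)=\mathbf E_i\,g_i(\mathbf t)$. Define $\Delta_i$ like $\Delta$, with $\bar g_i$ in place of $G_{un}$.

**Theorem 9** *Let each clustering $\mathbf t_i$ be determined by $x_1,\dots,x_{i-1}$. Fix $K\ge2$ and $0<\delta\le1$. With probability at least $1-\eta$, for all $\mathbf t\in\mathcal T_K$ and all clusterings $\mathbf u$,*

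$$\Big|\sum_{i=1}^n\big[(g_i-\bar g_i)(\mathbf t)-(g_i-\bar g_i)(\mathbf t_i)\big]\Big|\le\delta\sum_{i=1}^n\big(\Delta_i(\mathbf t,\mathbf u)+\Delta_i(\mathbf u,\mathbf t_i)\big)+\frac{C\,\Gamma\log(K/\eta)}{\delta}.$$

The proof is in Appendix A.1. Because the reference may change with time, we can dispense with assumptions on feature selection altogether.

**Theorem 10 (Arbitrary Sequences)** *Let $k\le K\le k^2$. For every $m$ and $n$ there is a randomized strategy, choosing $\hat{\mathbf t}_i\in\mathcal T_K$ from $x_1,\dots,x_{i-1}$, such that every fixed sequence of features satisfies*

$$\max_{\mathbf t\in\mathcal T_k}\sum_{i=1}^ng(\mathbf t,x_i)-\mathbf E\sum_{i=1}^ng(\hat{\mathbf t}_i,x_i)\le C\min\Big\{\sqrt{n\,\Gamma\log(2s)\log k},\ \frac{\Gamma\log k}{\theta}\Big\}.$$

**Proof** For variance, round all values to multiples of $1/n$. This changes each score by at most $1/n$. The game between the learner and the sequence is now finite. By the minimax theorem, it suffices to bound the expected regret when the sequence has an arbitrary *known* law.

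Let $\mathbf t_i$ maximize $\bar g_i$ over $\mathcal T_k$, and let $\hat{\mathbf t}_i$ be its best refinement in $\mathcal T_K$ under $\bar g_i$. Put $\gamma_i=\bar g_i(\hat{\mathbf t}_i)-\bar g_i(\mathbf t_i)$. For $\mathbf t\in\mathcal T_k$ put $r_i=\bar g_i(\mathbf t_i)-\bar g_i(\mathbf t)\ge0$.

If $\theta>0$, Lemma 3 gives $\Delta_i(\mathbf t,\mathbf t_i)\le2\gamma_i/\theta+r_i$. Apply Theorem 9 with $\delta=\theta/2$. With probability at least $1-\eta$, all $\mathbf t\in\mathcal T_k$ satisfy

$$\sum_i\big(g_i(\mathbf t)-g_i(\mathbf t_i)\big)\le-(1-\delta)\sum_ir_i+\sum_i\gamma_i+\frac{C\,\Gamma\log(k/\eta)}{\theta}.$$

Drop the first term on the right and integrate the tail bound over $\eta$. Since $\mathbf E[g_i(\mathbf t_i)+\gamma_i]=\mathbf E\,g_i(\hat{\mathbf t}_i)$, the second bound follows. For the first, use $\Delta_i\le2\log2s$ and optimize $\delta$ as in Theorem 7. ■

Any strategy gives an algorithm for independent features, namely to output $\hat{\mathbf t}_i$ for a random $i$. Its expected excess is at most the regret bound divided by $n$. Hence Theorem 10 is tight up to logarithmic factors, for fixed $s$, in the cases covered by Theorem 8.

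## 3. Distance-Based Clustering of Unobserved Instances

We now turn to the classical setting. Let $P$ be a distribution on the unit ball of $\mathbb R^d$, and let $P_N$ be the empirical distribution of $N\ge2$ independent instances. We write $Pf$ for the mean of $f$ under $P$. For a finite collection of centers $\mathbf c$, put

$$\ell_{\mathbf c}(x)=\min_{u\in\mathbf c}\|x-u\|^2,\qquad D(\mathbf c)=P\ell_{\mathbf c},\qquad D_k^*=\min_{|\mathbf c|\le k}D(\mathbf c).$$

By *$k$-means with $K$ centers* we mean a global minimizer $\hat{\mathbf c}$ of $P_N\ell_{\mathbf c}$ over $K$ centers. As usual, its centers are taken in the convex hull of the sample. Let $\Lambda_N=1+\log N$.

**Theorem 11 (Achievability by $k$-means)** *Let $1\le k<K$. For every $d$ and $P$, with probability at least $1-\eta$,*

$$D(\hat{\mathbf c})-D_k^*\le C\min\left\{\sqrt{\frac{K\Lambda_N^3\log(e/\eta)}{N}},\ \frac{K^2\Lambda_N^4\log(e/\eta)}{(K-k)N}\right\}.$$

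The proof is in Appendix A.2. It rests on a geometric fact. If a small movement of the centers changes the loss appreciably, then continuing that movement produces new centers that are worth adding. So the gain available from extra centers controls the fluctuations of the loss at every scale.

**Theorem 12 (Lower Bound)** *Let $2\le k<K$ and $N\ge k$. For every algorithm that outputs $K$ centers $\mathbf c$, there are $d$ and $P$ such that*

$$\mathbf E\,D(\mathbf c)-D_k^*\ge c_0\max\left\{\min\Big\{\sqrt{\frac kN},\frac{k^2}{(K-k)N}\Big\},\ \frac kN\right\}.$$

The proof is in Appendix A.3. Here the benefit of extra clusters saturates at about $2k$, whereas for features it saturates at about $k^2$. These are the costs of combining two solutions: two sets of centers have a union of size $2k$, and two partitions have a common refinement of size $k^2$.

### 3.1 Generalization to Both Features and Instances

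Return to the setting of Section 2 with the variance score. Draw $n$ features from $\mathcal D$ and, independently, $N$ instances uniformly with replacement. Run $k$-means with $k+2$ centers on the resulting $N\times n$ table. Let $\hat{\mathbf t}$ assign each of the $m$ instances to its nearest center, using its values on the same $n$ features.

**Theorem 13** *With probability at least $1-\eta$,*

$$\mathcal E(\hat{\mathbf t})\le Ck^2\left(\frac{\Lambda^2\log(k/\eta)}{n}+\frac{\Lambda_N^4\log(e/\eta)}{N}\right).$$

**Proof** Condition on the features, and let $P$ be the law of $n^{-1/2}(x_1(Z),\dots,x_n(Z))$, which lies in the unit ball. Let $V$ be its total variance. Cluster means are the best centers for a given partition. Hence $G_{ob}(\hat{\mathbf t})\ge V-D(\hat{\mathbf c})$ and $\max_{\mathcal T_{k+1}}G_{ob}=V-D^*_{k+1}$.

Theorem 11, with benchmark $k+1$ and $K=k+2$, bounds $D(\hat{\mathbf c})-D_{k+1}^*$. Now apply Theorem 5 with $j=1$ and $K=k+2$, using failure probability $\eta/2$ in each theorem. ■

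## 4. Related Work

The framework of unobserved features is due to Krupka and Tishby (2008). Among the directions they proposed were dependent feature selection, the use of several clusterings, and joint generalization to features and instances. Theorems 10, 7 and 13 address these. The search for a second, non-redundant clustering goes back to Gondek and Hofmann (2004). Multitask representation learning also studies generalization to a new task (Maurer et al., 2016), with bounds that involve the complexity of a chosen class of representations. Here all partitions are allowed.

For $k$-means with exactly $k$ centers, Bartlett et al. (1998) proved that the rate $N^{-1/2}$ is unavoidable. Biau et al. (2008) gave a dimension-free upper bound, and Fefferman et al. (2016) obtained $\sqrt{k/N}$ up to logarithms. The sharp order is the subject of a recent preprint (*Optimal Rates for Learning $k$-Means*, 2027). Faster rates are known under regularity or margin conditions on the distribution (Antos et al., 2005; Levrard, 2015). Extra centers are a standard device in approximation algorithms (Aggarwal et al., 2009). We are not aware of earlier work that derives dimension-free fast statistical rates from them.

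The closest idea comes from aggregation. Under square loss, choosing one of several predictors gives a slow rate, while a suitable convex combination gives a fast one (Audibert, 2007; Lecué and Mendelson, 2009; Liang et al., 2015). Our two-stage algorithm is an analogue of Audibert's star algorithm, with refinement in place of averaging. Those results do not directly give our rates, because the classes here are not of bounded dimension. Comparing a partition with a benchmark through their common refinement also appears in Bhattacharyya and Sang (2026).

The proofs use several known tools:

- approximation of a mean by a few samples, due to Maurey (Pisier, 1981);
- multiscale arguments for bounds with both relative and additive error (Srebro et al., 2010; Haviv and Regev, 2016);
- PAC-Bayesian chaining and martingale inequalities (Audibert and Bousquet, 2007; Seldin et al., 2012);
- sample compression (Littlestone and Warmuth, 1986) and self-normalization (Bercu and Touati, 2008);
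- minimax duality for regret (Abernethy et al., 2009).

## 5. Discussion

The slow rate of clustering comes from requiring the learner to use exactly as many clusters as its benchmark. For the objectives studied here, one extra cluster gives a fast rate on every distribution. Either the extra cluster is valuable, and its gain covers the estimation error, or it is not, and then all good clusterings make nearly the same predictions. The learner does not need to know which case holds.

The argument also says something about exactly $k$ clusters. Put $\hat{\mathbf t}=\mathbf t_1$ in the derivation of (3), so that $a=0$. For fixed $\delta\le1/10$ we get, with probability at least $1-\eta$,

$$\mathcal E(\mathbf t_1)\le4\delta\max_{\mathbf t_2\in\mathcal T_k}\big(G_{ob}(\mathbf t_1\vee\mathbf t_2)-G_{ob}(\mathbf t_1)\big)+\frac{C\,\Gamma\log(k/\eta)}{\delta n}.$$

The right side depends only on observed data. If no second clustering adds much, the first is certified to be nearly optimal. This gives a precise form to the practice of looking for an elbow in the score.

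### 5.1 Further Research

The logarithmic factors are not matched by our lower bounds, and we have not determined the best dependence on the alphabet size. Our algorithms assume exact optimization, and the strategy of Theorem 10 comes from a minimax argument. It would be useful to know how many extra clusters a polynomial-time learner needs to reach the same rates.

## Appendix A. Proofs

### A.1 Proof of Theorem 9

We need two lemmas. The first is a standard PAC-Bayesian inequality.

**Lemma 14** *Let $Q_0$ be uniform on a finite set $\Omega$. For each $\omega\in\Omega$, let $\Psi_i(\omega)$ be a function of $x_1,\dots,x_i$ with $|\Psi_i(\omega)|\le1/\lambda$. With probability at least $1-\eta$, all distributions $Q$ on $\Omega$ satisfy*

$$\Big|\sum_iQ(\Psi_i-\mathbf E_i\Psi_i)\Big|\le\lambda\sum_iQ(\mathbf E_i\Psi_i^2)+\frac{\mathrm{KL}(Q\|Q_0)+\log(2/\eta)}{\lambda}.$$

**Proof** Put $F=\sum_i[\pm\lambda(\Psi_i-\mathbf E_i\Psi_i)-\lambda^2\mathbf E_i\Psi_i^2]$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbf E\,e^{F(\omega)}\le1$. By Markov's inequality, $Q_0e^F\le2/\eta$ for both signs with probability at least $1-\eta$. Finally, $QF\le\mathrm{KL}(Q\|Q_0)+\log Q_0e^F$. ■

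For information, put $J=[1/n,1]$, $A=\Lambda$ and $\rho(p,v)=|\sqrt p-\sqrt v|$. For variance, put $J=[0,1]$, $A=1$ and $\rho(p,v)=|p-v|$. In both cases $\Gamma=sA^2\Lambda^2$. Let $\tau_v(y)=\varphi(v)+\varphi'(v)(y-v)$ be the tangent to $\varphi$ at $v$.

**Lemma 15** *Let $p,v\in J$, and let $y$ be a random variable in $J$ with mean $p$.*

1. *$\rho(p,v)^2\le B(p,v)\le9A\rho(p,v)^2$. The lower bound holds on all of $[0,1]$.*
2. *$\mathbf E(\tau_p(y)-\tau_v(y))^2\le40A^2\rho(p,v)^2$.*
3. *The mean $\hat p$ of $r$ independent copies of $y$ satisfies $\Pr\{\rho(\hat p,p)>\varepsilon\}\le2e^{-r\varepsilon^2}$.*

**Proof** For variance, $B=\rho^2$ and $|\tau_p(y)-\tau_v(y)|\le2\rho$.

For information, $B=p\log(p/v)-p+v$. The lower bound follows from $\log\sqrt{v/p}\le\sqrt{v/p}-1$. For the upper bounds there are two cases.

- If $v\ge p/4$, then $B\le(p-v)^2/v\le9\rho^2$ and $\sqrt p\,|\log(p/v)|\le4\rho$.
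- If $v<p/4$, then $p\le4\rho^2$. So $B\le4\rho^2\log n$ and $\sqrt p\,|\log(p/v)|\le2\rho\log n$.

Since $\tau_p(y)-\tau_v(y)=y\log(p/v)-(p-v)$, with $\mathbf Ey^2\le p$ and $|p-v|\le2\rho$, claim 2 follows.

For claim 3, Hoeffding (1963, Theorem 1) bounds the tail of $\hat p$ beyond a level $u$ by $e^{-r\,\mathrm{kl}(u,p)}$, where $\mathrm{kl}$ is the binary relative entropy. For both scores, $\mathrm{kl}(u,p)\ge\rho(u,p)^2$. ■

**Proof outline.** We write the difference of two scores as a sum of expectations of statistics. The statistic at scale $r$ reads $O(r)$ instances from one cluster, at a relative entropy cost of $O(r\log K)$. Its size is about $1/r$, and it almost always vanishes unless the two clusterings disagree at that scale. Each scale therefore costs about $\log k$, independently of $m$.

**Detailed proof.** In Steps 1–3 we fix one feature $x$ and a reference clustering $\mathbf t_0$.

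*Step 1: Smoothing.* For information, replace each component $y$ by $1/n+(1-1/n)y$. Every cluster mean moves by at most $1/n$. Since $|\varphi'(p)|\le1+\log(1/p)$, the expression (1) changes by at most $Cs\Lambda/n$. The total effect on the theorem is at most $Cs\Lambda$, which is absorbed in its last term.

Smoothing does not increase $\rho$ between two means. From now on, $y$ and $p_{\mathbf t}$ refer to smoothed components, with values in $J$, while $g$ remains the original score.

*Step 2: A distance.* Define

$$d(\mathbf t,\mathbf u)=\sum_y\mathbf E\Big[\rho\big(p_{\mathbf t}(Z),p_{\mathbf u}(Z)\big)^2+A^{-2}\big(\tau_{p_{\mathbf t}(Z)}(y(Z))-\tau_{p_{\mathbf u}(Z)}(y(Z))\big)^2\Big].$$

Its square root satisfies the triangle inequality. Suppose that $\mathbf u$ refines $\mathbf t$. By Lemma 15(2) on each cluster of $\mathbf u$, the second term is at most 40 times the first. Then Lemma 15(1) and (2) give $d(\mathbf t,\mathbf u)\le41(g(\mathbf u,x)-g(\mathbf t,x))$.

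For general $\mathbf t$ and $\mathbf u$, use the path $\mathbf t,\ \mathbf t\vee\mathbf u,\ \mathbf u,\ \mathbf u\vee\mathbf t_0,\ \mathbf t_0$. Writing $d_i$ for the distance under $x_i$ and taking $\mathbf t_0=\mathbf t_i$, we get

$$\mathbf E_i\,d_i(\mathbf t,\mathbf t_i)\le C\big(\Delta_i(\mathbf t,\mathbf u)+\Delta_i(\mathbf u,\mathbf t_i)\big).\tag{8}$$

*Step 3: Decomposition.* Fix a component $y$. Given $Z$, draw $Z_1,Z_2,\dots$ and $Z_1',Z_2',\dots$ independently and uniformly from the $\mathbf t$-cluster of $Z$. Each is marginally uniform on $[m]$. Write $p=p_{\mathbf t}(Z)$, $v=p_{\mathbf t_0}(Z)$ and $v_1=p_{\mathbf t_0}(Z_1)$.

We have $\varphi(p)=B(p,v)+\tau_v(p)$ and $\mathbf E\varphi(v)=\mathbf E\,\tau_{v_1}(y(Z_1))$. Therefore

$$\mathbf E\varphi(p)-\mathbf E\varphi(v)=\mathbf E\,B(p,v)+\mathbf E\,\psi_0,\qquad\psi_0=\tau_v(y(Z_1))-\tau_{v_1}(y(Z_1)).\tag{9}$$

The statistic $\psi_0$ satisfies $|\psi_0|\le2A$. To bound its second moment, add and subtract $\tau_p(y(Z_1))$. Lemma 15(2), conditionally on $Z$, bounds one difference. The other appears in the definition of $d$. Thus

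$$\sum_y\mathbf E\,\psi_0^2\le CA^2d(\mathbf t,\mathbf t_0).\tag{10}$$

It remains to expand $B(p,v)$. Let $r$ range over $1,2,4,\dots,R$, where $n\le R<2n$. There are at most $2\Lambda$ such values. Put $\varepsilon_r=\sqrt{2\Lambda/r}$. Let $\hat p_r$ and $\hat p_r'$ be the means of $y$ over $Z_1,\dots,Z_r$ and over $Z'_1,\dots,Z'_r$. Define

$$\pi_r=\begin{cases}v&\text{if }\rho(\hat p_r,v)\le2\varepsilon_r,\\ \hat p_r&\text{otherwise,}\end{cases}\qquad\tilde\psi_r=B(\hat p_r',\pi_r)-B(\hat p'_r,\pi_{2r})\quad(r<R).$$

Note that $\pi_1=v$. The statistic $\tilde\psi_r$ is affine in $\hat p'_r$, whose conditional mean given $Z,Z_1,Z_2,\dots$ is $p$. The sum therefore telescopes:

$$\sum_{1\le r<R}\mathbf E\,\tilde\psi_r=\mathbf E\,B(p,v)-\mathbf E\,B(p,\pi_R).\tag{11}$$

Call the draw *good* if $\rho(\hat p_r,p)\le\varepsilon_r$ and $\rho(\hat p'_r,p)\le\varepsilon_r$ for all $r$. By Lemma 15(3), this fails with probability at most $8\Lambda e^{-2\Lambda}\le2/n$. A good draw has $\rho(\pi_r,p)\le3\varepsilon_r$ for all $r$, and consequently:

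- $|\tilde\psi_r|\le b_r$, where $b_r=144A\varepsilon_r^2$;
- $\tilde\psi_r=0$ whenever $\rho(p,v)\le\varepsilon_{2r}$, because then $\pi_r=\pi_{2r}=v$;
- $B(p,\pi_R)\le CA\Lambda/n$.

On every draw, $|\tilde\psi_r|$ and $B(p,\pi_R)$ are at most $9A$.

For $r\ge1$, let $\psi_r$ be $\tilde\psi_r$ clipped to $[-b_r,b_r]$. Combining (9), (11) and Step 1,

$$\Big|g(\mathbf t,x)-g(\mathbf t_0,x)-\sum_y\sum_{0\le r<R}\mathbf E\,\psi_r\Big|\le\frac{CsA\Lambda}{n}.\tag{12}$$

The numbers $b_r$ with $\varepsilon_{2r}<\rho(p,v)$ form a geometric sequence with sum at most $CA\rho(p,v)^2$. Hence

$$\sum_y\sum_{1\le r<R}\mathbf E|\psi_r|\le CA\,d(\mathbf t,\mathbf t_0)+\frac{CsA\Lambda}{n}.\tag{13}$$

*Step 4: Concentration.* Let $\Psi_{i,r}=\sum_y\psi_r$, computed for the feature $x_i$ and the reference $\mathbf t_i$. It is a function of two instances if $r=0$, and of $3r+1$ instances otherwise.

This function does not depend on $\mathbf t$. Only the law $Q_{\mathbf t,r}$ of its arguments does. The relative entropy of that law from the uniform one is $H(\mathbf t(Z))\le\log K$ for $r=0$, and $3rH(\mathbf t(Z))\le3r\log K$ otherwise.

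Apply Lemma 14 at each scale with failure probability $\eta/(2\Lambda)$ and

$$\lambda_0=\frac{c_0\delta}{sA^2},\qquad\lambda_r=\frac{c_0\delta}{sAb_r}\quad(r\ge1).$$

These choices are admissible for $c_0\le1/2$. We have $\Psi_{i,0}^2\le s\sum_y\psi_0^2$ and $\Psi_{i,r}^2\le sb_r\sum_y|\psi_r|$. By (10) and (13), the second-moment terms add up to at most

$$Cc_0\delta\sum_i\mathbf E_i\,d_i(\mathbf t,\mathbf t_i)+Cs\Lambda.$$

Since $rb_r=288A\Lambda$, the relative entropy and confidence terms add up to at most

$$\frac{CsA^2\Lambda^2\log(K/\eta)}{c_0\delta}.$$

Inequality (12) holds for every feature, and hence also after applying $\mathbf E_i$. Its total contribution is at most $CsA\Lambda$. Using (8) and choosing $c_0$ small enough proves the theorem. ■

### A.2 Proof of Theorem 11

We first prove the geometric fact mentioned in Section 3.

**Lemma 16** *Let $\mathbf c,\mathbf c'$ be $K$-tuples in the unit ball with $\|c_a-c'_a\|\le\varepsilon$ for all $a$. There is a set $U\supseteq\mathbf c\cup\mathbf c'$ of at most $CK\log(2+1/\varepsilon)$ points such that, on the unit ball,*

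$$(\ell_{\mathbf c}-\ell_{\mathbf c'})^2\le8\varepsilon^2\big(\max\{\ell_{\mathbf c},\ell_{\mathbf c'}\}-\ell_U\big).$$

**Proof** Let $U$ consist of the points $c_a+w(c'_a-c_a)$ and $c'_a+w(c_a-c'_a)$, for all $a$ and all $w\in\{1,2,4,\dots\}$ with $w\le\max\{1,2/\varepsilon\}$.

Fix $x$. By symmetry assume that $u=\ell_{\mathbf c}(x)-\ell_{\mathbf c'}(x)\ge0$, and note that $u\le4\varepsilon$. Let $c'_a$ be the center of $\mathbf c'$ nearest to $x$. For $w\ge1$,

$$\begin{aligned}\|x-c_a-w(c'_a-c_a)\|^2&=(1-w)\|x-c_a\|^2+w\|x-c'_a\|^2+w(w-1)\|c'_a-c_a\|^2\\&\le\ell_{\mathbf c}(x)-wu+w(w-1)\varepsilon^2.\end{aligned}$$

If $u\le2\varepsilon^2$, take $w=1$. This gives $\ell_{\mathbf c}(x)-\ell_U(x)\ge u\ge u^2/(2\varepsilon^2)$. Otherwise take the power of two with $u/(4\varepsilon^2)<w\le u/(2\varepsilon^2)$. It lies between $1$ and $2/\varepsilon$, and it gives $\ell_{\mathbf c}(x)-\ell_U(x)\ge wu/2\ge u^2/(8\varepsilon^2)$. ■

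**Lemma 17** *Fix $\lambda>0$ and a measurable rule that maps a list of $q$ points to a bounded function $\psi$. With probability at least $1-\eta$, every list of $q$ sample points gives a function satisfying*

$$|(P-P_N)\psi|\le\frac\lambda2(P+P_N)\psi^2+\frac{q\Lambda_N+\log(2/\eta)}{\lambda N}.$$

**Proof** Fix the indices of the list and condition on the listed points. For a sample point $X_i$, put

$$W_i=\pm\lambda(\psi(X_i)-P\psi)-\frac{\lambda^2}2\big(\psi(X_i)^2+P\psi^2\big).$$

For all real $u$ we have $e^{u-u^2/2}\le1+u+u^2/2$. So the $W_i$ of the unlisted indices are independent with $\mathbf Ee^{W_i}\le1$. Their sum exceeds $\log(2N^q/\eta)$ with probability at most $\eta/(2N^q)$. For the listed indices, $W_i\le1$ because $|u|\le(1+u^2)/2$. Take a union bound over signs and lists. ■

**Proof of Theorem 11** Let $j=K-k$, and let $\mathbf c^*$ be an optimal set of $k$ centers in the unit ball. Put

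$$f_{\mathbf c}=\ell_{\mathbf c}-\ell_{\mathbf c^*},\qquad h_U=(\ell_{\mathbf c^*}-\ell_U)_+,\qquad\gamma=\max_{|U|\le j}Ph_U,\qquad\hat\gamma=\max_{|U|\le j}P_Nh_U.$$

Let $\mathcal E=Pf_{\hat{\mathbf c}}$. We may assume that $\mathcal E>0$.

*Step 1: The gain from extra centers.* Since $h_{U\cup V}\le h_U+h_V$, every finite $U$ satisfies

$$(P+P_N)h_U\le\lceil|U|/j\rceil(\gamma+\hat\gamma).\tag{14}$$

The function $h_U$ attaining $\gamma$ does not depend on the sample and takes values in $[0,4]$. By the multiplicative Chernoff bound, with probability at least $1-\eta/2$,

$$\gamma\le2\hat\gamma+32\log(2/\eta)/N.\tag{15}$$

Comparing $\hat{\mathbf c}$ with the sets $\mathbf c^*\cup U$ gives $P_Nf_{\hat{\mathbf c}}\le-\hat\gamma$. Therefore

$$\mathcal E+\hat\gamma\le(P-P_N)f_{\hat{\mathbf c}}.\tag{16}$$

*Step 2: A chain of good solutions.* Let $L=\lceil\log_2N\rceil$ and $1\le l\le L$. Each center $\hat c_a$ is a convex combination of sample points. Sampling from that combination shows that some average $b_a$ of $2^l$ sample points is within $2^{-l/2}$ of $\hat c_a$.

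Let $\mathbf c^l$ be the lexicographically first minimizer of the *population* distortion among the $K$-tuples in the ball with $\|c_a-b_a\|\le2^{-l/2}$ for all $a$. It is determined by $P$ and a list of $K2^l$ sample points. Since $\hat{\mathbf c}$ is one of the candidates, $Pf_{\mathbf c^l}\le\mathcal E$.

Let $\mathbf c^0$ be $\mathbf c^*$, padded to a $K$-tuple by repetition, and let $\mathbf c^{L+1}=\hat{\mathbf c}$. For $1\le l\le L+1$, corresponding centers of $\mathbf c^{l-1}$ and $\mathbf c^l$ are within $6\cdot2^{-l/2}$ of each other. Put

$$\psi_l=\ell_{\mathbf c^l}-\ell_{\mathbf c^{l-1}},\qquad M=\max_{0\le l\le L+1}|(P-P_N)f_{\mathbf c^l}|\le\sum_{l=1}^{L+1}|(P-P_N)\psi_l|.$$

By (16), both $\mathcal E$ and $\hat\gamma$ are at most $M$. Hence $(P+P_N)f_{\mathbf c^l}\le3M$ for every $l$.

*Step 3: Second moments.* If $U\supseteq\mathbf c$, then $(f_{\mathbf c})_+\le f_{\mathbf c}+h_U$. Lemma 16 therefore gives a set $U_l$ of at most $CK\Lambda_N$ points with

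$$2^l\psi_l^2\le C\big(f_{\mathbf c^l}+f_{\mathbf c^{l-1}}+3h_{U_l}\big).$$

The right side is bounded by an absolute constant. Using also (14) and (15),

$$2^l(P+P_N)\psi_l^2\le CW,\qquad W=\min\Big\{1,\ \frac{K\Lambda_N}{j}\Big(M+\frac{\log(2/\eta)}N\Big)\Big\}.$$

*Step 4: Summation.* Fix $\delta>0$. For $l\le L$, the function $\psi_l$ is determined by at most $2K2^l$ sample points. Apply Lemma 17 with $\lambda=\delta2^l$ and failure probability $\eta/(2L)$.

For $l=L+1$, use the deterministic inequality $|(P-P_N)\psi|\le\frac\lambda2(P+P_N)\psi^2+1/\lambda$, with $\lambda=\delta2^{L+1}\ge\delta N$. Summing over the at most $C\Lambda_N$ levels,

$$M\le C\delta\Lambda_NW+\frac{CK\Lambda_N^2\log(e/\eta)}{\delta N}.$$

Using $W\le1$ and optimizing $\delta$ gives the first bound of the theorem. For the second, take $\delta=c_0j/(K\Lambda_N^2)$ with $c_0$ small. The first term is then at most $M/2+\log(2/\eta)/N$, and

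$$\mathcal E\le M\le\frac{CK^2\Lambda_N^4\log(e/\eta)}{jN}.$$

Both choices of $\delta$ are deterministic, so we may use whichever gives the smaller bound. ■

### A.3 Proof of Theorem 12

Our distributions are supported on the origin and on orthonormal vectors $e$. Given $K$ centers $\mathbf c$, put $h(e)=(1-\ell_{\mathbf c}(e))_+\in[0,1]$. For a center $u$ and a set $S$ of these vectors,

$$\sum_{e\in S}\big(1-\|e-u\|^2\big)\le2\sqrt{|S|}\,\|u\|-|S|\,\|u\|^2\le1.$$

Hence $\sum_eh(e)\le K$. Also $D(\mathbf c)\ge\sum_eP(e)(1-h(e))$.

For the bound $k/N$, take $k-1$ blocks of $2K$ vectors. Choose one vector at random in each block and give it mass $1/(2N)$. Put the remaining mass at the origin, so that $D_k^*=0$. Each chosen vector is unobserved with probability at least $1/2$. In that case it is uniform on its block and independent of $\mathbf c$, so its expected value of $h$ is at most $1/2$. The expected excess is at least $(k-1)/(8N)$.

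For the other bound put $\vartheta=(K-k+1)/(k-1)$. If $\vartheta>1/8$, then $K-k\ge k/32$ and the previous bound suffices. Otherwise define $\gamma$ and $w$ by (6), with $n=N/(k-1)$.

Take $k-1$ pairs of vectors $e_{a,+},e_{a,-}$ and independent uniform signs $\sigma_a$. Give $e_{a,\pm}$ mass $w(1\pm\sigma_a\gamma)/(2(k-1))$, and give the origin mass $1-w$. Placing centers at the origin and at the heavier vector of each pair shows that

$$D_k^*\le w-\tfrac w2(1+\gamma).$$

Changing one sign changes the law of the sample by at most $1/2$ in total variation, by the calculation following (6). So $\mathbf E[\sigma_a(h(e_{a,+})-h(e_{a,-}))]\le1/2$, and

$$\mathbf E\,D(\mathbf c)\ge w-\tfrac w2\big(1+\vartheta+\tfrac\gamma2\big).$$

The expected excess is at least $\frac w2(\frac\gamma2-\vartheta)$. The calculation in (7), with $\kappa=1$, gives the claim. ■

## Appendix B. Notation Table

| Notation | Description |
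|---|---|
| $m$ | Number of fixed instances |
| $n$, $N$ | Numbers of sampled features and sampled instances |
| $k$, $K$ | Numbers of clusters of the benchmark and of the learner |
| $\theta$ | $(K-k)/k^2$ |
| $s$ | Alphabet size (one for the variance score) |
| $\mathcal T_k$ | Clusterings with at most $k$ clusters |
| $\mathbf t\vee\mathbf u$ | Common refinement |
| $g$, $G_{ob}$, $G_{un}$ | Score on one feature, observed score, unobserved score |
| $\mathcal E$, $\Delta$ | Excess and disagreement (Definition 2) |
| $\Lambda$, $\Lambda_N$ | $1+\log n$ and $1+\log N$ |
| $\Gamma$ | $s\Lambda^4$ for information, $\Lambda^2$ for variance |
| $D(\mathbf c)$, $D_k^*$ | Distortion of centers $\mathbf c$, and its minimum over $k$ centers |
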